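# The Price of Tuning the Ellipsoid in Private Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private AdaGrad (PAGAN) shapes its noise by an ellipsoid, and the best ellipsoid depends on the side lengths of a box containing the solution. Without privacy, adapting to these lengths costs only logarithmic factors. We show that with privacy the same holds exactly when the set of possible gradients is itself nearly an ellipsoid. If $\kappa$ is its distance from one, every private algorithm loses a factor $\sqrt\kappa$ against tuned PAGAN, a factor $\kappa$ suffices, and both extremes occur. In permutation-symmetric geometries we find the minimax rate for every profile of side lengths. For $\ell_q$-bounded gradients, $q\ge2$, the price is $d^{(q-2)/(4q-4)}$. We also show that dividing the privacy budget between blocks of variables can fail: two problems whose privacy costs are polylogarithmic in $d$ have a product of cost $d^{1/6}$. All rates are up to logarithmic factors.

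## 1 Introduction

Asi, Duchi, Fallah, Javidbakht and Talwar [ADFJT21] showed that private gradient methods gain from non-isotropic noise. Their algorithm PAGAN clips gradients to an ellipsoid and adds Gaussian noise of the same shape. Suppose that $|g_j|\le\sigma_j$ for every gradient $g$ and that the domain is the box $\{|x_j|\le|u_j|\}$. With the best ellipsoid, the cost of privacy is

$$\frac{\big(\sum_j|\sigma_ju_j|^{2/3}\big)^{3/2}}{n\varepsilon}$$

up to logarithms, and they prove this optimal.

The ellipsoid divides the privacy budget among the coordinates, so choosing it takes knowledge of $u$ as well as $\sigma$. They study how to estimate $\sigma$. The side lengths $|u_j|$, however, describe the solution that we are trying to find. Without privacy this is no obstacle: coordinate-wise parameter-free methods match the leading term of tuned AdaGrad for all $u$ at once, up to logarithms [OP16, CO18]. We ask how close a private algorithm can come to tuned PAGAN.

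We answer this in every gradient geometry that Assumption 1 of [ADFJT21] describes with uniform bounds. Let $\kappa$ be the worst-case factor lost by the best *fixed* ellipsoid. No private algorithm, whatever its running time, can reduce this loss below $\sqrt\kappa$ (Theorem 3). In permutation-symmetric geometries, we give one algorithm that is optimal for every profile of side lengths (Theorems 1 and 2). Some cases follow.

| Gradient set | Loss of best fixed ellipsoid | Loss of best private algorithm |
|---|---|---|
| Ellipsoid | $1$ | $1$ |
| $\ell_q$ ball, $q\ge2$ | $d^{1/2-1/q}$ | $d^{(q-2)/(4q-4)}$ |
| Box | $d^{1/2}$ | $d^{1/4}$ |
| Example 2 | $d^{1/6}$ | $d^{1/6}$ |

The last example also shows that PAGAN's rule for dividing the budget does not extend to general model classes. One block of variables can be easy for Gaussian noise, and another easy for the exponential mechanism, while the pair is hard for every algorithm (Theorem 4).

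The obstacle in the lower bounds is averaging. An algorithm that cannot select the best sparse candidate may average $R$ candidates. In general geometries this average is short, and a Lipschitz loss may be able to penalize it only $R^{-1/2}$ times as much. But privately selecting $R$ good candidates takes $\sqrt R$ times as many records. The two factors cancel, so one dataset can penalize every degree of averaging equally, up to the point where the output is dense enough to be fingerprinted.

### 1.1 Related work

Unknown *data* geometry is studied in [ADFJT21, Section 4] and, for mean estimation, by Dagan et al. [DJYZZ24] and Gaucher et al. [GLSUZ26]. Here the gradient geometry is known. Zhang, Tran and Cutkosky [ZTC22] adapt privately to the Euclidean norm of the comparator, a single parameter. Our ratio of adaptive to tuned risk follows the price of adaptivity of Carmon and Hinder [CH24]. The geometries we treat are the quadratically convex ones, whose role in optimization was identified by Levy and Duchi [LD19].

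The closest lower bounds are those of Asi, Feldman, Koren and Talwar [AFKT21] and Steinke and Ullman [SU17]. The first is $\tilde\Omega(\sqrt d/(n\varepsilon))$ for nonsmooth losses on the $\ell_1$ ball, and uses dense comparators. The second shows that top-$k$ selection needs $\Omega(\sqrt k\log d)$ records. Both agree with tuned PAGAN up to logarithms, so neither gives a polynomial price.

We borrow the beta-prior fingerprinting argument from [SU17]. Losses that are maxima over a random subset of exponentially many pieces come from Feldman [F16]. Our use of expanders follows their use in membership structures [BMRV02] and sparse recovery [BGIKS08]. The algorithm combines the exponential mechanism [MT07] with private mirror descent [TTZ14].

## 2 Preliminaries and notation

A dataset $\mathcal S$ consists of convex losses $F_1,\dots,F_n:\mathbb R^d\to\mathbb R$ whose subgradients lie in a known set $K$. Let $f=\frac1n\sum_iF_i$. An algorithm $M$ may output any point of $\mathbb R^d$. Its regret against a comparator $u$ is

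$$\operatorname{Reg}(M;\mathcal S,u)=\mathbb Ef(M(\mathcal S))-f(u).$$

**Definition 1.** $M$ is *$(\varepsilon,\delta)$-private* if $\mathbb P(M(\mathcal S)\in O)\le e^\varepsilon\,\mathbb P(M(\mathcal S')\in O)+\delta$ for all events $O$ and all $\mathcal S,\mathcal S'$ that differ in one loss.

Throughout, $\varepsilon\le1$, $n\varepsilon\ge\sqrt d$ and $0<\delta\le1/(20n)$. Infima over $M$ range over $(\varepsilon,\delta)$-private algorithms.

**Definition 2.** A *geometry* is a compact set $K\subset\mathbb R^d$ with nonempty interior that is closed under changing signs and shrinking coordinates, and for which $K^2=\{(g_1^2,\dots,g_d^2):g\in K\}$ is convex. It is *symmetric* if it is also closed under permuting coordinates.

Geometries are convex. They are the sets cut out by bounds $\sqrt{g^\top Cg}\le G(C)$ for diagonal $C\succ0$, as in Assumption 1 of [ADFJT21]. We rescale coordinates so that $\max_{g\in K}|g_j|=1$ for every $j$. Then $B_2\subseteq K\subseteq B_\infty$, where $B_p$ is the unit $\ell_p$ ball. Define

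$$\psi(S)=\max_{g\in K}\|g_S\|_2,\qquad \psi(k)=\max_{|S|=k}\psi(S),\qquad\kappa=\psi(d).$$

Here $\psi(k)$ is nondecreasing and $\psi(k)/\sqrt k$ is nonincreasing. The number $\kappa$ is the least factor for which $E\subseteq K\subseteq\kappa E$ for some axis-aligned ellipsoid $E$.

Apply Theorem 2 of [ADFJT21], with $p=\infty$, to the rescaled box $\{|x_j|\le|u_j|\}$. With the best ellipsoid, its privacy term is of order $\Lambda(u)\sqrt{\log(1/\delta)}/(n\varepsilon)$, where

$$\Lambda(u)=\inf_{C\succ0\text{ diagonal}}G(C)\sum_j|u_j|C_{jj}^{-1/2},\qquad G(C)=\max_{g\in K}\sqrt{g^\top Cg}.$$

We have

$$\|u\|_1\le\Lambda(u)\le\psi(\operatorname{supp}u)\,\|u\|_1.\tag{1}$$

The first inequality uses $G(C)\ge\sqrt{C_{jj}}$. For the second, take $C_{jj}=1$ on the support and let $C_{jj}\to0$ elsewhere.

So the fixed choice $C=I$ loses at most a factor $\kappa$ in this bound. Every fixed $C$ loses at least $\kappa$ at $u=e_j$, where $C_{jj}$ is its smallest entry.

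**Definition 3.** The *price of adaptation* is

$$\mathsf P(K)=\inf_M\ \sup_{\mathcal S}\ \sup_{\|u\|_1=1}\frac{n\varepsilon\operatorname{Reg}(M;\mathcal S,u)}{\Lambda(u)}.$$

The size of the box is thus known, and only its shape is not.

**Notation.** Let $\|x\|=\max_{g\in K}\langle g,x\rangle$. The admissible losses are the convex functions that are 1-Lipschitz in this norm, and $\|x\|\le\|x\|_1$. We write $u_{(k)}$ for the $k$th largest of the $|u_j|$, and set $L=1+\lceil\log_2d\rceil$. The symbols $\lesssim,\gtrsim,\approx$ hide factors polylogarithmic in $d$, $n$ and $1/\delta$. Our lower bounds hide only powers of $L$.

## 3 Adapting to an unknown box

There are two basic ways to compete with a $k$-sparse comparator whose nonzero entries have magnitude $1/k$. In units of $1/(n\varepsilon)$, the exponential mechanism pays about $\sqrt k\,\psi(k)$, and noisy mirror descent on $B_1$ pays about $\kappa$. Tuned PAGAN pays at most $\psi(k)$. This suggests the rate

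$$\Psi(u)=\max_{1\le k\le d}\ k\,u_{(k)}\min\{\sqrt k\,\psi(k),\ \kappa\}.$$

Our algorithm selects the large coordinates in blocks of doubling size and treats the rest by mirror descent. Let $l^*$ be the largest integer $l\ge0$ with $2^l\le d$ and $2^{l/2}\psi(2^l)\le\kappa$. For a guess $t$ of $\Psi(u)$, put $\rho=\min\{1,Lt/\kappa\}$ and

$$\mathcal Y_l=\{y\in(dn)^{-1}\mathbb Z^d:\ |\operatorname{supp}y|\le2^l,\ \|y\|_1\le1,\ \|y\|\le t2^{-l}\},$$

$$\mathcal V=\{v:\ \|v\|_1\le\rho,\ \|v\|\le Lt2^{-l^*}\}.$$

> **Algorithm 1.** Each private step uses $\varepsilon_0=\varepsilon/(3L^2)$. Mirror descent also uses $\delta_0=\delta/L$.
>
> 1. For each $t\in\{1,2,4,\dots,2^{L-1}\}$:
>    - Set $x=0$.
>    - For $l=0,\dots,l^*$, choose $y\in\mathcal Y_l$ by the exponential mechanism with cost $\min\{f(x+y+z):z\in\mathcal Y_{l+1}+\dots+\mathcal Y_{l^*}+\mathcal V\}-f(x)$. Replace $x$ by $x+y$.
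>    - Run noisy mirror descent on $v\mapsto f(x+v)$ over $\rho B_1$. Let $x^t$ be $x$ plus its output.
> 2. Return one of the $x^t$, chosen by the exponential mechanism with cost $f(x^t)-f(0)$.

**Theorem 1.** *In every geometry, Algorithm 1 is $(\varepsilon,\delta)$-private. For all $\mathcal S$ and all $u\in B_1$, its regret is $\lesssim(1+\Psi(u))/(n\varepsilon)$.*

The proof is in Appendix A. We make no claim of computational efficiency.

## 4 Lower bounds for adaptive private optimization

Our lower bounds all come from one construction. Let $\Gamma_1,\dots,\Gamma_N$ be sets of size $s$, and write $\Gamma_T=\bigcup_{a\in T}\Gamma_a$. The family is *$(r,\xi)$-expanding* if $|\Gamma_T|\ge(1-\xi)s|T|$ whenever $|T|\le r$. Fix $\eta=1/(100L)$.

**Proposition 1.** *Let $\Gamma_1,\dots,\Gamma_N\subseteq V\subseteq[d]$ be an $(r,\eta)$-expanding family of $s$-sets, where $r$ is a power of two and $rs\le d$. Suppose that the geometry $K$ contains $h'\mathbf 1_V$ and every $h\mathbf 1_{\Gamma_a}$, with $h,h'>0$. Then for every $(\varepsilon,\delta)$-private $M$, there are $\mathcal S$, $a$ and $u$ with $|u|=\mathbf 1_{\Gamma_a}/s$ such that*

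$$\operatorname{Reg}(M;\mathcal S,u)\ge\frac{c}{L^3}\cdot\frac{\min\{h\log(eN),\ h'\sqrt{rs}\}}{n\varepsilon},$$

*where $c>0$ is a universal constant.*

We apply it to the following standard random families. Both statements are proved in Appendix B.

**Lemma 1.** *Let $1\le s\le|V|$ and $0<\xi<1$. There is an $(r,\xi)$-expanding family of $N$ $s$-subsets of $V$, where $r$ is a power of two, $\xi|V|/84\le rs\le|V|$ and $\log(eN)\ge2\xi s$.*

### 4.1 Lower bounds for symmetric geometries

Let $\mathcal U(v)=\{u:u_{(k)}\le v_{(k)}\text{ for all }k\}$. This is the union of the boxes whose half-widths are the $|v_j|$ in some order. Algorithm 1 is optimal on each such class, although it does not know $v$.

**Theorem 2.** *Let $K$ be a symmetric geometry and let $\|v\|_1=1$. Then*

$$\inf_M\sup_{\mathcal S}\sup_{u\in\mathcal U(v)}\operatorname{Reg}(M;\mathcal S,u)\approx\frac{\Psi(v)}{n\varepsilon},\qquad \mathsf P(K)\approx\max_{1\le k\le d}\min\Big\{\sqrt k,\ \frac{\kappa}{\psi(k)}\Big\}.$$

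*Proof.* Averaging squared gradients over permutations shows that

$$\frac{\psi(k)}{\sqrt k}\mathbf 1_S\in K\quad\text{whenever }|S|=k.\tag{2}$$

Apply Lemma 1 and Proposition 1 with $V=[d]$, $s=k$, $\xi=\eta$, $h=\psi(k)/\sqrt k$ and $h'=\kappa/\sqrt d$. Against some comparator with $k$ nonzero entries, each of magnitude $1/k$, the regret is at least a constant times

$$\frac{\min\{\sqrt k\,\psi(k),\ \kappa\}}{L^4n\varepsilon}.\tag{3}$$

That comparator has $\Lambda(u)\le\psi(k)$ by (1), which gives the lower bound on $\mathsf P(K)$.

Replacing each loss by $x\mapsto\alpha F(x/\alpha)$ preserves the gradient set and scales comparators and regrets by $\alpha$. With $\alpha=kv_{(k)}$, the comparators lie in $\mathcal U(v)$. Maximizing over $k$ gives the other lower bound.

For the upper bounds, note that $\Psi(v)\ge\max_kkv_{(k)}\ge1/L$ when $\|v\|_1=1$. So the additive $1$ in Theorem 1 is absorbed, and the first claim follows. Next, let $S$ index the $k$ largest entries of $u$. By (2) and Jensen's inequality,

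$$G(C)\sum_j|u_j|C_{jj}^{-1/2}\ge\psi(k)\Big(\frac1k\sum_{j\in S}C_{jj}\Big)^{1/2}u_{(k)}\sum_{j\in S}C_{jj}^{-1/2}\ge k\,u_{(k)}\psi(k).$$

Hence $\Psi(u)\le\Lambda(u)\max_k\min\{\sqrt k,\kappa/\psi(k)\}$. ∎

**Example 1.** For $K=B_q$ with $q\ge2$, we have $\psi(k)=k^{1/2-1/q}$, so $\mathsf P(K)\approx d^{(q-2)/(4q-4)}$. At $q=\infty$ the price is $d^{1/4}=\sqrt\kappa$.

**Example 2.** Let $d=s^3$, and let $K_0$ consist of the vectors whose $s^2$ largest squared entries sum to at most $1$. Then $\psi(k)=\max\{1,\sqrt k/s\}$ and $\kappa=\sqrt s$. Taking $k=s$ gives $\mathsf P(K_0)\approx\kappa=d^{1/6}$. In the worst case, no private algorithm improves on a fixed ellipsoid by more than logarithms.

### 4.2 Lower bounds for all geometries

**Theorem 3.** *Every geometry satisfies $\sqrt\kappa\lesssim\mathsf P(K)\lesssim\kappa$.*

The price is therefore polylogarithmic if and only if $K$ is within a polylogarithmic factor of an ellipsoid. By Examples 1 and 2, neither exponent can be improved.

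Without symmetry, (2) can fail. The next lemma, proved in Appendix B.3, replaces it.

**Lemma 2.** *Let $S\subseteq[d]$ be nonempty.*

*(a) There are $P\subseteq S$ and $h>0$ with $h\mathbf 1_P\in K$ and $h^2|P|\ge\psi(S)^2/L$.*

*(b) There are a set $S'\subseteq S$ of size $\lceil|S|/L\rceil$ and a power of two $\tau\in[1,\sqrt{|S|}]$ such that $\psi(S')\le2\tau$ and $\tau(L|S|)^{-1/2}\mathbf 1_{S'}\in K$.*

*Proof of Theorem 3.* The upper bound follows from Theorem 1 and (1), since $\Psi(u)\le\kappa\|u\|_1$.

For the lower bound, Lemma 2(a) gives $V$ and $h'\le1$ with $h'\mathbf 1_V\in K$ and $h'^2|V|\ge\kappa^2/L$. Put $s_0=\min\{|V|,\lceil\kappa\rceil\}$, so that $\kappa/L\le s_0\le2\kappa$. Take $N$ subsets of $V$ of size $s_0$ from Lemma 1, with $\xi=\eta/L$.

Shrink each set to size $s=\lceil s_0/L\rceil$ by Lemma 2(b). Shrinking cannot increase $\sum_{a\in T}|\Gamma_a|-|\Gamma_T|$, so the new family is $(r,\eta)$-expanding. There are at most $L$ possible values of $\tau$. Keep $N'\ge N/L$ sets that share one value. Then

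$$\log(eN')\ge\max\{1,\ \log(eN)-\log L\}\ge\log(eN)/L\gtrsim s_0.$$

Proposition 1, with $h=\tau/\sqrt{Ls_0}$, gives regret $\gtrsim\min\{\tau\sqrt{s_0},\kappa\}/(n\varepsilon)$. The comparator has $\|u\|_1=1$, and $\Lambda(u)\le2\tau$ by (1). Since $\tau\le\sqrt{s_0}$,

$$\mathsf P(K)\gtrsim\min\{\sqrt{s_0},\ \kappa/\sqrt{s_0}\}\gtrsim\sqrt\kappa.\qquad∎$$

### 4.3 Lower bounds for a product of two easy problems

For a product of two geometries, PAGAN's costs combine as $\Lambda=(\Lambda_1^{2/3}+\Lambda_2^{2/3})^{3/2}$, which is within a constant of their sum. Minimax costs need not combine this way.

Let $d=s^3$ and consider two problems on $\mathbb R^d$:

- In problem A, gradients lie in $B_2$ and comparators lie in $B_1$.
- In problem B, gradients lie in $s^{-1}B_\infty$ and comparators are the $s$-sparse points of $B_1$.

Their product has jointly convex losses on $\mathbb R^{2d}$ with gradients in $B_2\times s^{-1}B_\infty$. Its comparators are all pairs of comparators.

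**Theorem 4.** *Problems A and B each have minimax regret $\lesssim1/(n\varepsilon)$. Their product has minimax regret $\approx d^{1/6}/(n\varepsilon)$.*

*Proof.* For A, use Theorem 1 with $\kappa=1$. For B, use it with $K=B_\infty$ and the losses multiplied by $s$, noting that $\Psi(u)\le s$. In the product, gradients have Euclidean norm at most $\sqrt{1+s}$, so mirror descent on the $\ell_1$ ball of radius $2$ gives the upper bound (see (4) in Appendix A).

For the lower bound we reduce from Example 2. By (3), the minimax regret in $K_0$ against $s$-sparse points of $B_1$ is $\gtrsim\sqrt s/(n\varepsilon)$.

Give pairs the norm $\nu(y,v)=\|y\|_2+\|v\|_1/s$. Separating the $s^2$ largest entries shows that $K_0\subseteq B_2+s^{-1}B_\infty$. So every loss $F$ admissible for $K_0$ satisfies $|F(x)-F(x')|\le\nu(x-x',x-x')$. Define

$$\tilde F(y,v)=\tfrac12\inf_x\{F(x)+\nu(y-x,v-x)\}+\tfrac12\min_x\nu(y-x,v-x).$$

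This function is convex and 1-Lipschitz in $\nu$, hence admissible for the product. Also $\tilde F(u,u)=F(u)/2$. If $x'$ attains the second minimum, the triangle inequality gives $\tilde F(y,v)\ge F(x')/2$, and $x'$ depends only on $(y,v)$. A private algorithm for the product therefore yields one for $K_0$ with at most twice the regret. ∎

Our hard losses are nonsmooth and couple the coordinates. We do not determine the price for generalized linear losses.

## Appendix A: Proof of Theorem 1

We use two standard tools.

*Exponential mechanism* [MT07]. For costs of sensitivity $\Delta$ on a finite set $\mathcal Y$, it is $\varepsilon_0$-private and has expected excess cost at most $2\Delta\log|\mathcal Y|/\varepsilon_0$.

*Noisy mirror descent* [TTZ14]. If subgradients have Euclidean norm at most $G$, it is $(\varepsilon_0,\delta_0)$-private with expected excess loss on $\rho B_1$ at most

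$$O\Big(\frac{\rho G\log(2d)\sqrt{\log(2/\delta_0)}}{n\varepsilon_0}\Big).\tag{4}$$

To obtain this form, take $T=n^2$ entropic steps with full gradients. Add Gaussian noise of standard deviation $\varsigma=O(G\sqrt{T\log(2/\delta_0)}/(n\varepsilon_0))$ to each coordinate, which gives privacy by Gaussian composition. The noisy gradients satisfy $\mathbb E\|\hat g\|_\infty^2\le Q^2$ with $Q^2=O(G^2+\varsigma^2\log2d)$, and the error is $O(\rho Q\sqrt{\log(2d)/T})$ [NJLS09].

**Privacy.** There are at most $L(L+1)+1\le3L^2$ private steps, and $L$ of them use $\delta_0$. Basic composition applies.

**Decomposing the comparator.** Since $\Psi(u)\le\sqrt d$, some guess satisfies $\Psi(u)\le t\le2(1+\Psi(u))$. Fix it. Let $u^l$ be the restriction of $u$ to the entries of ranks $2^l,\dots,2^{l+1}-1$, and put $k=2^l$. Cauchy–Schwarz gives $\|u^l\|\le\sqrt k\,\psi(k)u_{(k)}$.

For $l\le l^*$ this is at most $t2^{-l}$. Rounding $u^l$ toward zero therefore gives a point of $\mathcal Y_l$. The total rounding error is at most $1/n$ in $\ell_1$ norm.

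For $l>l^*$ we have $u_{(k)}\le t/(k\kappa)$. Thus $\|u^l\|_1\le t/\kappa$, and

$$\|u^l\|\le\frac{t\,\psi(k)}{\kappa\sqrt k}\le\frac{t\,\psi(2^{l^*})}{\kappa\,2^{l^*/2}}\le t2^{-l^*}.$$

There are at most $L$ blocks, so $\sum_{l>l^*}u^l\in\mathcal V$. Hence the minimum of $f$ over $\mathcal Y_0+\dots+\mathcal Y_{l^*}+\mathcal V$ is at most $f(u)+1/n$.

**Accumulating the errors.** At step $l$, every increment $y+z$ has norm at most $(L+2)t2^{-l}$. The cost thus has sensitivity at most $2(L+2)t2^{-l}/n$. Also $\log|\mathcal Y_l|\le2^l\log(d(2dn+1))$. So each step raises the least value of $f$ that remains reachable by $\lesssim t/(n\varepsilon)$ in expectation.

Since $\mathcal V\subseteq\rho B_1$ and $\rho\kappa\le Lt$, mirror descent adds $\lesssim t/(n\varepsilon)$ by (4). Every candidate in step 2 has norm at most $L+1$, so that step adds $\lesssim1/(n\varepsilon)$. ∎

## Appendix B: Proofs of Section 4

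### B.1 Intermediate results

The first lemma is the fingerprinting argument of [SU17], in the form we need.

**Lemma 3.** *Let $p$ have independent $\operatorname{Beta}(\beta,\beta)$ coordinates. Given $p$, let $b_1,\dots,b_k$ be independent vectors of independent bits with mean $p$. Let $y$ be an $(\varepsilon,\delta)$-private function of $(b_1,\dots,b_k)$ with $\|y\|_1\le1$ and $\|y\|_2\le\rho$. Assume $\delta\le\varepsilon\rho$ and put $\gamma=2k\varepsilon\rho/\beta$. Then for every $i$:*

*(a) $|\mathbb E\langle y,2b_i-\mathbf 1\rangle|\le6\varepsilon\rho+2\gamma$.*

*(b) If $y\ge0$, then $\mathbb E\langle y,b_i\rangle\ge\frac16\mathbb E\|y\|_1-\frac12(\gamma+\delta)$.*

*Proof.* Let $y'$ be the output when $b_i$ is replaced by a fresh copy. Put $Z=\langle y,b_i-p\rangle$ and $Z'=\langle y',b_i-p\rangle$, both of which lie in $[-1,1]$. Given $p$, the vectors $y'$ and $b_i$ are independent. So $\mathbb EZ'=0$ and $\mathbb EZ'^2\le\rho^2/4$, whence $\mathbb EZ'_+=\mathbb EZ'_-\le\rho/4$. Applying privacy to the positive and negative parts gives

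$$|\mathbb EZ|\le(e^\varepsilon-e^{-\varepsilon})\rho/4+2\delta\le3\varepsilon\rho.$$

The posterior mean of $p$ is $(\beta\mathbf 1+\sum_ib_i)/(2\beta+k)$, and $y$ is independent of $p$ given the data. Therefore

$$2\beta\,\mathbb E\langle y,p-\tfrac12\mathbf 1\rangle=\sum_i\mathbb E\langle y,b_i-p\rangle.$$

It follows that $|\mathbb E\langle y,p-\frac12\mathbf 1\rangle|\le\gamma$, and (a) follows by the triangle inequality. For (b), privacy gives

$$e\,\mathbb E\langle y,b_i\rangle+\delta\ge\mathbb E\langle y',b_i\rangle=\mathbb E\langle y,p\rangle\ge\tfrac12\mathbb E\|y\|_1-\gamma.\qquad∎$$

The second lemma finds coordinates that detect a given group of sets and nearly miss every other set.

**Lemma 4.** *In an $(r,\eta)$-expanding family of $s$-sets, each $T$ with $|T|\le r/2$ has a set $W(T)\subseteq\Gamma_T$ such that*

$$\sum_{a\in T}|\Gamma_a\setminus W(T)|\le2\eta s|T|,\qquad|\Gamma_a\cap W(T)|\le2\eta s\quad\text{for all }a\notin T.$$

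*Proof.* Put $W(\emptyset)=\emptyset$. For $T\ne\emptyset$, let $D=\{a\notin T:|\Gamma_a\cap\Gamma_T|>2\eta s\}$. If $|D|\ge|T|$, then adding $|T|$ members of $D$ to $T$ gives $2|T|$ sets whose union is smaller than $(2-2\eta)s|T|$. This contradicts expansion, so $|D|<|T|$.

Set $W(T)=\Gamma_T\setminus\Gamma_D$. The second property is immediate. The first follows from

$$\sum_{a\in T}|\Gamma_a\cap W(T)|\ge|\Gamma_{T\cup D}|-|\Gamma_D|\ge(1-\eta)s(|T|+|D|)-s|D|\ge(1-2\eta)s|T|.\qquad∎$$

### B.2 Proof of Proposition 1

Write $\lambda=\log(eN)$, $t=\min\{h\lambda,h'\sqrt{rs}\}$ and $r=2^J$. Note that $J\le L-1$.

**Restricting the output.** Let $A$ be the matrix with columns $\mathbf 1_{\Gamma_a}/s$. The set

$$\mathcal P=\{x:\ |x|\le A\mu\text{ coordinatewise for some probability vector }\mu\}$$

is a compact convex subset of $B_1$, and it contains all the comparators.

Given $M$, form a new algorithm as follows. Replace each loss $F$ by $\frac12(F+\operatorname{dist}(\cdot,\mathcal P))$, run $M$, and return a nearest point of $\mathcal P$. Distances are in $\|\cdot\|$, so the new losses are admissible. By the Lipschitz property, this algorithm's regret against any point of $\mathcal P$ is at most twice that of $M$ on the modified data. We may therefore assume that $M$ outputs $x\in\mathcal P$.

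**Small parameters.** Suppose that $\min\{\lambda,\sqrt{rs}\}<8\eta^{-3}$. Then $t\le8\eta^{-3}\bar h$, where $\bar h=\max\{h,h'\}$.

Consider two datasets, one for each sign, in which $k=\lfloor1/\varepsilon\rfloor$ losses equal $\pm\bar h\langle\mathbf 1_{\Gamma_1},x\rangle$ and the others vanish. By group privacy, the outputs are $(1,1/7)$-indistinguishable. So on one of the two datasets, $f(x)\ge0$ with probability at least $0.15$. The comparator $\mp\mathbf 1_{\Gamma_1}/s$ minimizes $f$ over $\mathcal P$, with value $-k\bar h/n$. The regret is thus at least $0.15\,k\bar h/n$, which suffices.

From now on, $\lambda$ and $\sqrt{rs}$ are both at least $8\eta^{-3}$. In particular, $\delta\le\varepsilon/\sqrt d\le\eta$.

**The losses.** For $0\le l<J$ and $b\in\{0,1\}^N$, define

$$H_l(x;b)=\max\{\|x_{W(T)}\|_1:\ T\subseteq\operatorname{supp}b,\ |T|\le2^l\}.$$

For $b\in\{0,1\}^V$, define

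$$H_*(x;b)=1-\langle2b-\mathbf 1,x_V\rangle.$$

All these functions are convex, and $h'H_*$ is admissible. For $1\le|T|\le2^l$, averaging the vectors $h^2\mathbf 1_{\Gamma_a}\in K^2$ over $a\in T$ shows that $h2^{-l/2}\mathbf 1_{\Gamma_T}\in K$. Hence $h_lH_l$ is admissible, where $h_l=\max\{h2^{-l/2},h'\}$.

**The dataset.** Put $w=\eta^3t/(8\varepsilon)$ and $\beta=\lfloor\eta^2\lambda\rfloor$. Generate the following groups independently, drawing the bits as in Lemma 3.

- For each $l<J$, draw $p^l\in[0,1]^N$ with $\operatorname{Beta}(\beta,\beta)$ coordinates. Draw $n_l=\lceil w/h_l\rceil$ vectors $b$ with mean $p^l$. Each contributes the loss $(w/n_l)H_l(\cdot;b)$.
- Draw $p^*\in[0,1]^V$ with $\operatorname{Beta}(\eta,\eta)$ coordinates. Draw $n_*=\lceil Lw/h'\rceil$ vectors $b$ with mean $p^*$. Each contributes the loss $(Lw/n_*)H_*(\cdot;b)$.

These losses are admissible, and their number is at most $2Lw/h'+L\le\sqrt{rs}/\varepsilon\le n$. Fill the remaining positions with zero losses. With bars denoting group averages,

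$$f=\frac wn\Phi,\qquad\Phi=L\bar H_*+\sum_{l<J}\bar H_l.$$

**A good comparator.** A $\operatorname{Beta}(\beta,\beta)$ variable is the median of $2\beta-1$ uniform variables, so it is at most $\eta$ with probability at least $\eta^\beta$. Moreover,

$$(\beta J+1)\log(1/\eta)\le\beta L/\eta\le\lambda/100\le\log N,$$

so $N\eta^{\beta J}\ge1/\eta$. Except with probability at most $e^{-1/\eta}\le\eta$, some index $a$ has $p^l_a\le\eta$ for every $l<J$. Choose the first such $a$, or $a=1$ if there is none. Set $u_j=\operatorname{sign}(2p^*_j-1)/s$ on $\Gamma_a$, and $u_j=0$ elsewhere.

By Lemma 4, $H_l(u;b)\le b_a+2\eta$, so $\mathbb E\bar H_l(u)\le4\eta$. Since $a$ is independent of $p^*$,

$$\mathbb E\bar H_*(u)=1-\mathbb E|2p_j^*-1|\le1-\mathbb E(2p_j^*-1)^2=1-\frac1{1+2\eta}\le2\eta.$$

Therefore

$$\mathbb E\Phi(u)\le6L\eta.\tag{5}$$

**Splitting the output by scale.** From the output $x$, choose by a fixed rule a probability vector $\mu$ with $|x|\le A\mu$. Let

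$$\zeta=1-\|x\|_1=\big\|A\mu-|x|\big\|_1.$$

Rank the entries of $\mu$ in decreasing order. For $l<J$, let $T_l$ contain the indices of ranks $2^l,\dots,2^{l+1}-1$, and put $\pi=\sum_{l<J}\mu(T_l)$. The entries in $T_l$ are at most $2^{-l}$. The remaining entries form a vector $\mu'$ with $\|\mu'\|_\infty\le1/r$.

All these objects are private functions of any one group of records, if we regard the other groups as internal randomness.

**The cost at scale $l$.** Given $b$, take $T=T_l\cap\operatorname{supp}b$. Lemma 4 gives

$$H_l(x;b)\ge\sum_{a\in T}\mu_a\frac{|\Gamma_a\cap W(T)|}{s}-\zeta\ge\langle\mu_{T_l},b\rangle-2\eta-\zeta.$$

Apply Lemma 3(b) to group $l$, with $y=\mu_{T_l}$ and $\rho=2^{-l/2}$. Since $n_l\le w2^{l/2}/h+1$,

$$\gamma\le\frac{\eta^3\lambda/4+2}{\beta}\le\frac{\eta^3\lambda}{2\beta}\le\eta.$$

Hence

$$\mathbb E\bar H_l(x)\ge\tfrac16\mathbb E\mu(T_l)-3\eta-\mathbb E\zeta.\tag{6}$$

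**The cost of the dense remainder.** The vector $\mu'$ is a convex combination of vectors $\mathbf 1_T/r$ with $|T|\le r$. For each of them, expansion gives

$$\sum_j\Big((A\mathbf 1_T/r)_j-\frac1{rs}\Big)_+=\frac{s|T|-|\Gamma_T|}{rs}\le\eta.$$

By convexity, the same bound holds for $\mu'$.

Let $y$ be $x$ with each coordinate clipped to $[-1/(rs),1/(rs)]$. Then $\|x-y\|_1\le\pi+\eta$, and $\|y\|_2\le\rho$ for $\rho=(rs)^{-1/2}\le\eta^3/8$. Apply Lemma 3(a) to the last group. Here

$$\gamma\le\frac2\eta\Big(\frac{L\eta^3}8+\rho\Big)\le\frac{L\eta^2}2,$$

so $6\varepsilon\rho+2\gamma\le\eta$. This gives the first of the two bounds

$$\mathbb E\bar H_*(x)\ge1-\mathbb E\pi-2\eta,\qquad\bar H_*(x)\ge\zeta\ge0.\tag{7}$$

The second follows from $\langle2b-\mathbf 1,x_V\rangle\le\|x\|_1$.

**Conclusion.** Apply the first bound in (7) to one of the $L$ copies of $\bar H_*$ in $\Phi$, and the second to the other $L-1\ge J$ copies. Adding (6) for all $l<J$ gives

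$$\mathbb E\Phi(x)\ge1-\tfrac56\mathbb E\pi-3L\eta\ge\tfrac16-3L\eta.$$

With (5), the regret averaged over the construction is at least

$$\frac wn\Big(\frac16-9L\eta\Big)\ge\frac{w}{15n}=\frac{\eta^3t}{120\,n\varepsilon}.$$

Some realization of $(\mathcal S,u)$ has at least this regret. ∎

### B.3 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Take $N=\lfloor e^{2\xi s}\rfloor$. If $\xi|V|<42s$, take $r=1$ and any sets, with repetitions allowed. Otherwise let $r$ be the largest power of two not exceeding $\xi|V|/(42s)$.

Form $s$ disjoint buckets in $V$, each of size $q=\lfloor|V|/s\rfloor$. Let each set pick one uniform element from each bucket, independently. For $|T|=k\le r$, expose the $ks$ picks in order. Given the past, each repeats an earlier pick with probability at most $k/q\le\xi/21$. With $i=\lceil\xi ks\rceil$, expansion therefore fails for $T$ with probability at most

$$\binom{ks}{i}(\xi/21)^i\le(e/21)^i\le e^{-2\xi ks}.$$

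It cannot fail for $k=1$. A union bound gives total failure probability at most $\sum_{k\ge2}1/k!<1$. ∎

*Proof of Lemma 2.* (a) Let $g\in K$ be supported on $S$ with $\|g\|_2=\psi(S)$. Since $\sum_{k\le d}1/k\le L$, some $k$ has $kg_{(k)}^2\ge\psi(S)^2/L$. Let $P$ index the $k$ largest entries, and take $h=g_{(k)}$.

(b) Start from $S_1=S$. Apply (a) to $S_i$ to obtain $P_i$, and put $S_{i+1}=S_i\setminus P_i$, until nothing remains. Classify step $i$ by the power of two $\tau$ with $\tau\le\psi(S_i)<2\tau$. Since $1\le\psi(S_i)\le\sqrt{|S|}$, there are at most $L$ classes.

In some class, the union $U$ of the pieces has size at least $|S|/L$. It lies inside $S_i$ for the first step $i$ of that class, so $\psi(U)<2\tau$. Each piece of the class satisfies

$$\frac{\tau^2}{L|P_i|}\mathbf 1_{P_i}\in K^2.$$

Averaging these vectors with weights $|P_i|/|U|$ gives $\frac{\tau^2}{L|U|}\mathbf 1_U\in K^2$. Any subset $S'\subseteq U$ of size $\lceil|S|/L\rceil$ now has the stated properties. ∎
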